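\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\newcommand{\hop}{\mathsf{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bD}{\mathbb{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Well-Conditioned Frequency-Domain Willems' Lemma for Systems with a Known Pole Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The frequency-domain version of Willems' fundamental lemma represents all length-$L$ trajectories of a controllable system of order $n$ using $L+n$ spectral lines per input. It is a rank statement and gives no bound on the coefficients of the representation. We strengthen its conclusion for systems whose poles lie in a known subset of the closed unit disc. We construct steady-state experiments for which the squared norm of the coefficients is at most an absolute constant times the input energy of the trajectory, and we prove lower bounds on the size of every experiment with this property. For two classes of regions and a fixed number of inputs, the bounds match as $n\to\infty$. A compact region in the open disc requires asymptotically $L+\Lambda n$ lines per input, where $\Lambda$ is an explicit integral. Poles with damping ratio at least $\zeta>0$, which may be arbitrarily slow, require asymptotically $L+\frac{2}{\pi\zeta}n\log n$ lines per input. For the latter class, an equidistant grid needs at least of the order of $n^3/\log^2 n$ points. The designs extend to unstable systems whose mirrored poles lie in the region.
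\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{illems'} fundamental lemma (WFL)~\cite{Willems} guarantees that the windows of a sufficiently exciting experiment span all finite trajectories of a controllable linear time-invariant system. Measured data can therefore take the place of a model, for instance in predictive control~\cite{DeePC}. The lemma has been extended to several data sets~\cite{vanWaarde} and to uncontrollable systems~\cite{Yu}, and its excitation condition is necessary if one input is to work for all controllable systems~\cite{Shakouri}.

Meijer, Scheres, Nouwens, Dolk and Heemels~\cite{Meijer} proved a version of WFL in which the data are samples of steady-state spectra. For a system with $n_u$ inputs and $n$ states, and trajectories of length $L$, their condition can be met with $n_u(L+n)$ spectral lines. Related results treat spectra with transients~\cite{Transient} and periodic trajectories~\cite{Periodic}. All of these are statements about rank, and they say nothing about where the frequencies should lie. For a single input, any $L+n$ lines are as good as any others. Yet errors in the data are multiplied by the coefficients that represent a trajectory, and these coefficients can be very large. The gap between rank-based excitation and spectral content is also discussed in~\cite{Giacomelli}.

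The closest quantitative results are in the time domain. The robust lemmas in~\cite{Coulson,Berberich} bound singular values of data matrices, with constants that depend on the system. In~\cite{Peregudin}, the noise tolerance of pulse experiments started at rest is bounded below in terms of the controllability matrix, with a constant that depends on the dimensions and on a bound on the spectral radius. Inputs for set-membership identification under prior knowledge are studied in~\cite{Prior}. In frequency-domain identification, band-limited $1/f$ spectra and quasi-logarithmic multisines are known to be robust choices~\cite{Rojas,Geerardyn}. To our knowledge, it has not been determined how many frequencies make the representation in~\cite{Meijer} well conditioned over a class of systems.

In this paper, we address this question for controllable systems of order at most $n$ with poles in a known region. We replace the rank conclusion of~\cite[Theorems 1 and 2]{Meijer} by a lower bound on the Gram matrix of the data, with a constant that depends neither on the system nor on $n$ or $L$. We first give an explicit design that achieves this for every region in the closed unit disc and all $n$ and $L$. For regions that are star-shaped or contained in the open disc, and $n$ large compared with $\log(L+n)$, we then prove a sharper upper bound on the number of lines, together with a lower bound that allows arbitrary frequencies, amplitudes and input directions. These bounds are asymptotically equal for regions in the open disc and for regions defined by a damping ratio $\zeta>0$. In the second case, the answer is
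\[
(1+o(1))\,n_u\Big(L+\frac{2}{\pi\zeta}\,n\log n\Big),\qquad n\to\infty .
\]
Our designs use more lines than the rank statement needs, and the lower bound shows that this cannot be avoided.

The proofs use several classical ideas. The nodes of the explicit design are those of Clark's orthogonal bases~\cite{Clark}, also known from rational Szeg\H{o} quadrature~\cite{Bultheel}. Choosing an all-pass function that is small on a pole region is standard for orthonormal basis functions~\cite{Heuberger}. The lower bound begins with a dimension count in the manner of Landau~\cite{Landau}. The additional work is to make the estimates uniform over unknown poles that may approach the unit circle, and to obtain a violation within a finite time horizon.

Section~\ref{sec:prelim} recalls the result of~\cite{Meijer}, and Section~\ref{sec:problem} states the problem. The main results are in Section~\ref{sec:main} and are applied in Section~\ref{sec:appl}. Section~\ref{sec:concl} concludes. All proofs are given in the Appendix.

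\section{Preliminaries}\label{sec:prelim}
\subsection{Basic notation}
We write $j$ for the imaginary unit, $\bD$ for the open unit disc and $\bT$ for the unit circle. Arcs of $\bT$ are identified with intervals of angles. A bar denotes complex conjugation and $(\cdot)^\hop$ the conjugate transpose. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For a function on $\bT$, $\langle f\rangle$ is its mean and $\|f\|_2^2\coloneqq\langle\|f\|^2\rangle$. Logarithms are natural. A set, or a list with multiplicities, is \emph{symmetric} if it is invariant under conjugation. For $a\in\bD$, let
\[
b_a(z)\coloneqq\frac{z-a}{1-\bar az},\qquad P_a(\theta)\coloneqq\frac{1-|a|^2}{|e^{j\theta}-a|^2},
\]
and $Q_a\coloneqq\frac12(P_a+P_{\bar a})$. The Poisson kernel $P_a$ is the derivative of the phase of $b_a(e^{j\theta})$, and $\langle P_a\rangle=1$.

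\subsection{Frequency-domain data}
Consider the real system
\begin{equation}\label{eq:sys}
\Sigma\colon\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $n_x$ states and $n_u$ inputs. An \emph{input spectrum} $U$ from $E$ experiments consists of a finite symmetric set $\cZ\subset\bT\setminus\{-1\}$ and nonzero matrices $U(z)\in\mathbb{C}^{n_u\times E}$, $z\in\cZ$, with $U(\bar z)=\overline{U(z)}$. Corresponding state and output spectra have the same symmetry and satisfy
\[
zX(z)=AX(z)+BU(z),\quad Y(z)=CX(z)+DU(z).
\]
As in~\cite[Remark 2]{Meijer}, the frequencies need not be equidistant. The number of \emph{spectral lines} is
\[
N(U)\coloneqq\sum_{z\in\cZ}\rank U(z),
\]
so that a sinusoid of nonzero frequency counts as two lines.

For a spectrum $V$, let $\Psi_L(V)$ have the block columns $\operatorname{col}(V(z),zV(z),\dots,z^{L-1}V(z))$, $z\in\cZ$. The input is \emph{collectively persistently exciting} (CPE) of order $L$ if $\Psi_L(U)$ has full row rank. A coefficient vector $G=(G_z)_{z\in\cZ}$ is symmetric if $G_{\bar z}=\overline{G_z}$. We abbreviate
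\[
\Theta\coloneqq\begin{bmatrix}\Psi_1(X)\\ \Psi_L(U)\end{bmatrix}.
\]

\subsection{The frequency-domain fundamental lemma}
In this notation,~\cite[Theorem 2]{Meijer} reads as follows. The case $E=1$ is~\cite[Theorem 1]{Meijer}.
\begin{lemma}\label{lem:source}
If $(A,B)$ is controllable and $U$ is CPE of order $L+n_x$, then:
\begin{enumerate}[label=(\roman*)]
\item $\Theta$ has full row rank;
\item a pair $(u,y)$ of real sequences of length $L$ is a trajectory of $\Sigma$ if and only if, for some symmetric $G$,
\begin{equation}\label{eq:rep}
u=\Psi_L(U)G,\qquad y=\Psi_L(Y)G.
\end{equation}
\end{enumerate}
\end{lemma}

\section{Problem setting}\label{sec:problem}
A \emph{pole region} is a nonempty compact symmetric set $\cK\subset\overline{\bD}$. It is \emph{star-shaped} if $\rho\cK\subset\cK$ for all $\rho\in[0,1]$. We fix a pole region, an order bound $n\geqslant1$ and a length $L\geqslant1$, and write
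\[
T\coloneqq L+n,\qquad \cC\coloneqq\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}.
\]
Since $G$ can be made small by scaling the input, we normalize the power by requiring
\begin{equation}\label{eq:power}
\sum_{z\in\cZ}\|U(z)\|_F^2\leqslant n_u .
\end{equation}

\begin{definition}\label{def:exc}
An input spectrum satisfying~\eqref{eq:power} is \emph{$\gamma$-exciting} for $(\cK,n,L)$ if
\begin{equation}\label{eq:gram}
\Theta\Theta^\hop\succcurlyeq\gamma^{-2}\diag\{\cC\cC^\top,I_{n_uL}\}
\end{equation}
for every controllable system~\eqref{eq:sys} with $n_x\leqslant n$ and all eigenvalues of $A$ in $\cK\setminus\cZ$.
\end{definition}

Eigenvalues in $\cZ$ are excluded so that the steady state exists. The trace of one input block of~\eqref{eq:gram} shows that $\gamma\geqslant1$. The next result relates the definition to Lemma~\ref{lem:source}.

\begin{proposition}\label{prop:basic}
The following statements hold.
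\begin{enumerate}[label=(\roman*)]
\item If $U$ is $\gamma$-exciting, both conclusions of Lemma~\ref{lem:source} hold for every system in Definition~\ref{def:exc}. Moreover, for a trajectory with initial state $x_0$, the vector $G$ in~\eqref{eq:rep} can be chosen with
\begin{equation}\label{eq:G}
\|G\|^2\leqslant\gamma^2\mathcal{J},\quad \mathcal{J}\coloneqq x_0^\top(\cC\cC^\top)^{-1}x_0+\|u\|^2 .
\end{equation}
\item If $U$ satisfies~\eqref{eq:power} and $\Psi_T(U)\Psi_T(U)^\hop\succcurlyeq\sigma^2I$ with $\sigma>0$, then $U$ is $\gamma$-exciting with $\gamma=(2T)^n/\sigma$.
\end{enumerate}
\end{proposition}

Here $\mathcal{J}$ is the least input energy needed to reach $x_0$ from rest in $n$ steps and then follow the trajectory. Thus CPE of order $L+n$ gives some finite $\gamma$, but the bound grows at least exponentially in $n$. We want $\gamma$ to be a prescribed constant, and we study
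\[
N_\gamma\coloneqq\min\{N(U)\mid U\text{ is $\gamma$-exciting for }(\cK,n,L)\}.
\]
No restriction is placed on the number of experiments $E$.

\section{A well-conditioned Willems' lemma}\label{sec:main}
We first describe the experiments that we use. We then give an explicit design, bound $N_\gamma$ from both sides, and treat unstable systems.

\subsection{Warped frequency grids}
Let $\varphi$ be a smooth, positive, even, $2\pi$-periodic function whose mean $N_0$ is an even integer, and let $\Phi(\theta)\coloneqq\int_0^\theta\varphi(t)\,\mathrm{d}t$.
\begin{definition}
The \emph{warped design with density $\varphi$} has as its nodes the $N_0$ points $z=e^{j\theta}$, $|\theta|<\pi$, at which $\Phi(\theta)$ is an odd multiple of $\pi$. Its input is $U(z)=\sqrt{\mu_z}\,I_{n_u}$, where the weights $\mu_z$ are proportional to $1/\varphi(\theta)$ and sum to one.
\end{definition}

Such a design satisfies~\eqref{eq:power}, has $n_uN_0$ lines, and does not use $z=\pm1$. Its output data are weighted samples of the frequency response.

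For $\tau\in(0,\frac12]$, let $\cK_\tau$ be obtained from $\cK$ by moving each point of modulus greater than $1-\tau$ radially to modulus $1-\tau$. If $\cK$ is star-shaped, then $\cK_\tau\subset\cK$. If $\cK\subset\bD$, then $\cK_\tau=\cK$ for small $\tau$.

\subsection{An explicit design}
\begin{theorem}\label{thm:explicit}
Let $\cK$ be any pole region, $n,L\geqslant1$, and $\tau=1/(3nT)$. Let $\alpha_1,\dots,\alpha_J\in\bD$ be a symmetric list with $\prod_i|b_{\alpha_i}(a)|\leqslant\frac12$ for all $a\in\cK_\tau$. Then the warped design with density
\[
\varphi=2\lceil L/2\rceil+(4n+14)\sum_{i=1}^JP_{\alpha_i}
\]
is $2$-exciting. It has at most $n_u(L+1+(4n+14)J)$ lines.
\end{theorem}

Such a list always exists, because $\cK_\tau$ is a compact subset of $\bD$.

\begin{example}[Real poles]
Let $\cK=[0,1]$, which allows repeated poles, arbitrarily slow poles and integrators. In the coordinate $x=(1-a)/(1+a)$ we have $|b_{a'}(a)|=|x-x'|/(x+x')$. This is at most $\frac12$ if $x/x'\in[\frac13,3]$. Since $x\in[\tau/2,1]$ on $\cK_\tau$, the points $x_i=3^{1-2i}$, $i=1,\dots,\lceil\log_9(6nT)\rceil$, satisfy the hypothesis. Hence
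\[
N_2\leqslant n_u\big(L+1+(4n+14)\lceil\log_9(6n(L+n))\rceil\big)
\]
for all $n$ and $L$.
\end{example}

\subsection{The number of spectral lines}
The size of an optimal experiment is governed by the envelope
\[
\lambda_\tau(\theta)\coloneqq\max_{a\in\cK_\tau}Q_a(\theta),\qquad \Lambda(\tau)\coloneqq\langle\lambda_\tau\rangle\geqslant1 .
\]
The value $\lambda_\tau(\theta)$ is the largest group delay per state, at frequency $\theta$, of a real all-pass filter with poles in $\cK_\tau$.

\begin{theorem}\label{thm:sharp}
Let the pole region $\cK$ be star-shaped or contained in $\bD$, and let $\varepsilon\in(0,1)$. If $\kappa$ is sufficiently large, depending only on $\cK$, $\varepsilon$ and $n_u$, then the following statements hold for all $n,L,\gamma\geqslant1$ with $n\geqslant\kappa\log(\gamma T)$.
\begin{enumerate}[label=(\roman*)]
\item Let $\tau=1/(\kappa nT)$. There is a $(1+\varepsilon)$-exciting warped design with
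\[
N(U)\leqslant n_u\big(L+(1+\varepsilon)n\Lambda(\tau)\big).
\]
\item Let $\tau=\kappa\log^2(\gamma T)/(nT)$. Every $\gamma$-exciting input spectrum satisfies
\[
N(U)\geqslant(1-\varepsilon)\,n_u\big(L+n\Lambda(\tau)\big).
\]
\end{enumerate}
\end{theorem}

For fixed $\gamma$, the two values of $\tau$ differ by a factor of order $\log^2T$. This has no asymptotic effect for the regions in Section~\ref{sec:appl}. The proof of (ii) is local: it shows that the lines must have density at least $(1-\varepsilon)n_u(L+n\lambda_\tau)/(2\pi)$ on average over each arc of a fine partition of $\bT$; see~\eqref{eq:local}.

\begin{remark}
The designs are obtained by applying the sampling inequality~\eqref{eq:sampling} to each input separately. For fixed $n$, $L$ and $\tau$, the functions of unit norm in that inequality form an equicontinuous family. The nodes can therefore be moved slightly, and differently for each input, at an arbitrarily small cost in $\gamma$. In particular, they can be made commensurate and disjoint, so that a single periodic experiment with the same number of lines suffices.
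\end{remark}

\subsection{Extension to unstable systems}
For a controllable system with eigenvalues outside $\overline{\bD}$, the energy of a trajectory should account for returning the unstable modes to rest. Choose coordinates with $A=\diag\{A_s,A_u\}$ and $B=\operatorname{col}(B_s,B_u)$, where $A_u$ carries the eigenvalues of modulus greater than one. Define
\begin{gather*}
W\coloneqq\sum_{t\geqslant1}A_u^{-t}B_uB_u^\top(A_u^{-t})^\top,\quad \Pi\coloneqq\diag\{0,W^{-1}\},\\
S\coloneqq I+B^\top\Pi B,\qquad K\coloneqq-S^{-1}B^\top\Pi A .
\end{gather*}
This $K$ is the usual minimum-energy feedback for the unstable modes. Let $\cC_K$ be the matrix $\cC$ of the pair $(A+BK,BS^{-1/2})$.

\begin{proposition}\label{prop:unstable}
Let $U$ be a $\gamma$-exciting warped design. Let $\Sigma$ be controllable with $n_x\leqslant n$ and no eigenvalue in $\cZ$, and suppose that the eigenvalues of $A_s$ and $A_u^{-1}$ lie in $\cK$. Then both conclusions of Lemma~\ref{lem:source} hold, and $G$ can be chosen with
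\begin{multline*}
\gamma^{-2}\|G\|^2\leqslant x_0^\top(\cC_K\cC_K^\top)^{-1}x_0+\|u\|^2\\
+x_L^\top\Pi x_L-x_0^\top\Pi x_0 .
\end{multline*}
\end{proposition}

\section{Applications}\label{sec:appl}
We now evaluate Theorem~\ref{thm:sharp} for two common forms of prior knowledge, and record a consequence for noisy data. In the asymptotic statements, $\cK$ and $n_u$ are fixed.

\subsection{Systems with a stability margin}
\begin{corollary}\label{cor:compact}
Let $\cK\subset\bD$ be a pole region and $\Lambda\coloneqq\langle\max_{a\in\cK}Q_a\rangle$. For every fixed $\gamma>1$,
\[
N_\gamma=(1+o(1))\,n_u(L+\Lambda n)
\]
as $n\to\infty$, uniformly in $L$. Moreover, for each $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $n$ and $L\leqslant n^2$, no input spectrum with at most $(1-\varepsilon)n_u(L+\Lambda n)$ lines is $e^{cn}$-exciting.
\end{corollary}

At this threshold the best attainable $\gamma$ thus changes from exponentially large to nearly one.

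\begin{example}
Let $\cK=[0,\rho]$ with $\rho<1$. Substituting $x=(1-a)/(1+a)$ and $v=\tan(\theta/2)$ turns $P_a(\theta)\,\mathrm{d}\theta/(2\pi)$ into $x\,\mathrm{d}v/(\pi(x^2+v^2))$. The maximum is attained at the admissible $x$ closest to $|v|$, and integration gives
\[
\Lambda=1+\frac1\pi\log\frac{1+\rho}{1-\rho}.
\]
For $\rho=0.999$, this is about $3.42$.
\end{example}

\subsection{Systems with a minimum damping ratio}
For $\zeta\in(0,1]$, let
\[
\cK^\zeta\coloneqq\{e^{\sigma}\mid\sigma\in\mathbb{C},\ \Re\sigma\leqslant-\zeta|\sigma|\}\cup\{0\}.
\]
This star-shaped region contains the poles of every sampled system with damping ratios at least $\zeta$, whatever its time constants and sampling period. It meets $\bT$ only at $z=1$, and $\cK^1=[0,1]$.

\begin{corollary}\label{cor:damping}
Let $\cK=\cK^\zeta$ and fix $\gamma>1$. As $n\to\infty$, uniformly in $L$,
\[
N_\gamma=(1+o(1))\,n_u\Big(L+\frac{2}{\pi\zeta}\,n\log n\Big).
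\]
Moreover, there is $c>0$ such that, for large $n$ and $L\leqslant n^2$, the equidistant grid $\{e^{j\pi k/M}\mid |k|<M\}$ supports a $\gamma$-exciting spectrum only if $M\geqslant cn^2(L+n)/\log^2n$.
\end{corollary}

Since~\eqref{eq:gram} for one $L$ implies it for all smaller $L$, the bound $M\geqslant cn^3/\log^2n$ holds for every $L$. The proof shows that $\lambda_\tau(\theta)=1/(\zeta|\theta|)+O(1)$ for $2\tau/\zeta\leqslant|\theta|\leqslant\pi$. An asymptotically optimal density is therefore the sum of a uniform part, which accounts for $L$, and a logarithmic part, which extends down to frequencies of order $1/(nT)$.

\subsection{Noisy frequency response measurements}
\begin{corollary}\label{cor:noise}
Apply the design of Theorem~\ref{thm:explicit} to a system as in Definition~\ref{def:exc}. Let $\tilde Y(z)=Y(z)+\Delta(z)U(z)$, where the errors in the frequency response satisfy $\|\Delta(z)\|\leqslant\delta$. For every length-$L$ trajectory there is a symmetric $G$ with $\|G\|\leqslant2\sqrt{\mathcal{J}}$,
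\[
\Psi_L(U)G=u,\qquad\|\Psi_L(\tilde Y)G-y\|\leqslant2\delta\sqrt{\mathcal{J}}.
\]
\end{corollary}

The constant is independent of the system, its dimensions and $L$. This is a bound on the representation error; it is not a closed-loop guarantee for a predictive controller.

\section{Conclusions}\label{sec:concl}
For systems with poles in a known region, we strengthened the frequency-domain WFL to a representation whose coefficients are bounded by the input energy of the trajectory. We found the asymptotically least number of spectral lines for regions in the open disc and for regions defined by a damping ratio. The constant $\kappa$ in Theorem~\ref{thm:sharp} has not been computed, so Theorem~\ref{thm:explicit} is the statement to use for small orders. For regions that contain an arc of the unit circle, our upper and lower bounds still differ by a factor of order $\log^2(L+n)$.

\section*{Appendix}
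\subsection{Reformulation in terms of rational functions}
For a symmetric list $\mathbf{a}=(a_1,\dots,a_\nu)$ in $\overline{\bD}$, with $0\leqslant\nu\leqslant n$, let
\[
d(z)\coloneqq\prod_{i=1}^\nu(1-a_iz),\quad \cM_{\mathbf a}\coloneqq\{p/d\mid\deg p<L+\nu\},
\]
where $p$ is a complex polynomial. If the list lies in $\bD$, then $\cM_{\mathbf a}$ is the orthogonal complement of $\cB H^2$ in the Hardy space $H^2$ of the disc, where $\cB(z)\coloneqq z^L\prod_ib_{a_i}(z)$; see, e.g.,~\cite{Bultheel}. For a row vector $f=\sum_{t\geqslant0}f_tz^t$ of length $n_u$ with entries in $\cM_{\mathbf a}$, put
\[
\|f\|_{[T]}^2\coloneqq\sum_{t<T}\|f_t\|^2,\qquad \|f\|_U^2\coloneqq\sum_{z\in\cZ}\|f(\bar z)U(z)\|^2 .
\]

Let $\mathbf a$ list the eigenvalues of $A$. With a real vector $(\xi,\eta_0,\dots,\eta_{L-1})$ we associate
\begin{equation}\label{eq:f}
f(z)=\sum_{t=0}^{L-1}\eta_t^\top z^{L-1-t}+z^L\xi^\top(I-zA)^{-1}B .
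\end{equation}
Its entries lie in $\cM_{\mathbf a}$. Evaluated at this vector, the quadratic forms of $\Theta\Theta^\hop$ and $\diag\{\cC\cC^\top,I\}$ are $\|f\|_U^2$ and $\|f\|_{[T]}^2$. Both matrices are real. Hence~\eqref{eq:gram} is equivalent to
\begin{equation}\label{eq:key}
\|f\|_{[T]}\leqslant\gamma\|f\|_U
\end{equation}
for all $f$ of the form~\eqref{eq:f}.

\begin{lemma}\label{lem:nec}
If $U$ is $\gamma$-exciting, then~\eqref{eq:key} holds for every row with entries in $\cM_{\mathbf a}$, for every nonempty symmetric list $\mathbf a$ of at most $n$ points in $\cK\cap\bD$.
\end{lemma}
\begin{IEEEproof}
Let $(\xi^\top,A)$ be in observer canonical form with eigenvalues $\mathbf a$. Every row with real coefficients has the form~\eqref{eq:f} for some $B$ and $\eta_t$. Since $A$ is cyclic, the matrices $B$ for which $(A,B)$ is controllable are dense, and~\eqref{eq:key} follows by continuity. If $f=f'+jf''$, where $f'$ and $f''$ have real coefficients, then each of the two squared norms of $f$ is the sum of those of $f'$ and $f''$. For $\|\cdot\|_U$ this uses the symmetry of $U$.
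\end{IEEEproof}

We will twice use the inequality
\begin{equation}\label{eq:radial}
|1-\rho v|^2\geqslant\rho|1-v|^2,\qquad |v|\leqslant1,\quad 0\leqslant\rho\leqslant1,
\end{equation}
in which the difference of the two sides is $(1-\rho)(1-\rho|v|^2)$.

\begin{lemma}\label{lem:suff}
Let $U$ be a warped design, $\tau\in(0,\frac12]$ and $\alpha>0$. Suppose that
\begin{equation}\label{eq:sampling}
\sum_{z\in\cZ}\mu_z|g(z)|^2\geqslant\alpha\|g\|_2^2
\end{equation}
for all $g\in\cM_{\mathbf a'}$ and all symmetric lists $\mathbf a'$ of at most $n$ points in $\cK_\tau$. Then $U$ is $\gamma$-exciting with $\gamma=\alpha^{-1/2}e^{\tau nT}$.
\end{lemma}
\begin{IEEEproof}
It suffices to treat one entry $f=p/d$ of~\eqref{eq:f}. Let $a_i'=\rho_ia_i$, with $\rho_i\in[1-\tau,1]$, be the point of $\cK_\tau$ to which $a_i$ is moved, and put $g\coloneqq p/\prod_i(1-a_i'z)\in\cM_{\mathbf a'}$. By~\eqref{eq:radial},
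\[
|g|\leqslant(1-\tau)^{-n/2}|f|\leqslant e^{\tau n}|f|\quad\text{on }\cZ .
\]
On the other hand,
\[
f=g\prod_i\Big(1+\frac{(a_i-a_i')z}{1-a_iz}\Big).
\]
The absolute values of the first $T$ Taylor coefficients of each factor sum to at most $1+\tau(T-1)$. Young's convolution inequality gives $\|f\|_{[T]}\leqslant e^{\tau n(T-1)}\|g\|_2$. Together with~\eqref{eq:sampling}, these two estimates give~\eqref{eq:key}.
\end{IEEEproof}

To verify~\eqref{eq:sampling}, we apply the Poisson summation formula in the variable $\Phi(\theta)$. For every smooth function $F$ on $\bT$, it gives
\begin{equation}\label{eq:poisson}
\sum_{e^{j\theta}\in\cZ}\frac{F(e^{j\theta})}{\varphi(\theta)}=\sum_{l\in\mathbb{Z}}(-1)^l\langle Fe^{jl\Phi}\rangle .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:basic}}
For (i), controllability and~\eqref{eq:gram} show that $\Theta$ has full row rank. Each column of the data is a complex trajectory of $\Sigma$, so each symmetric combination is a real trajectory. Conversely, given a trajectory, take $G=\Theta^\hop(\Theta\Theta^\hop)^{-1}\operatorname{col}(x_0,u)$. This vector is symmetric, because $\Theta\Theta^\hop$ is real. It reproduces $x_0$ and $u$, and hence $y$. Inverting~\eqref{eq:gram} gives~\eqref{eq:G}.

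For (ii), write~\eqref{eq:f} as $f=p/d$ with $\deg p<T$. Since $|d|\leqslant2^n$ on $\bT$, we have $\|f\|_U\geqslant2^{-n}\sigma\|p\|_2$. Young's inequality, applied to each factor $1/(1-a_iz)$, gives $\|f\|_{[T]}\leqslant T^n\|p\|_2$.

\subsection{Proof of Theorem~\ref{thm:explicit}}
Let $k=4n+14$, $L'=2\lceil L/2\rceil$ and $\beta=\prod_ib_{\alpha_i}$. Since $\beta(1)=1$, we have $e^{j\Phi}=z^{L'}\beta^k$ on $\bT$. By~\eqref{eq:poisson} with $F=z^t$, the numbers $1/\varphi(\theta)$ already sum to one, and
\begin{equation}\label{eq:exact}
\sum_{z\in\cZ}\mu_zz^t=0,\qquad0<|t|<L .
\end{equation}

Let $\mathbf a$ be a symmetric list of at most $n$ points in $\cK_\tau$, and put $\Gamma\coloneqq\prod_ib_{\beta(a_i)}$. As $|\beta(a_i)|\leqslant\frac12$, each factor has modulus at least $\frac12$ on the circle $|v|=\frac45$. In the Laurent expansion of $v^k/\Gamma(v)$ in $|v|>\frac12$, the coefficient of $v^{-l}$ therefore has modulus at most $2^n(\frac45)^{k+l}$. Let $p$ be the polynomial part of this expansion and $r(v)\coloneqq v^k-\Gamma(v)p(v)$. Summing over $l\geqslant1$ gives
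\[
|r|\leqslant4\cdot2^n(4/5)^{4n+14}\leqslant1/5\quad\text{on }\bT .
\]

The function $b_{\beta(a_i)}\circ\beta$ vanishes at $a_i$, so $\cB$ divides $z^{L'}(\Gamma\circ\beta)$. Thus $(z^{L'}\beta^k)^l-(z^{L'}(r\circ\beta))^l\in\cB H^\infty$ for $l\geqslant1$. Every $g\in\cM_{\mathbf a}$ is orthogonal to $\cB H^2$, and hence
\[
|\langle|g|^2e^{jl\Phi}\rangle|=|\langle|g|^2(z^{L'}(r\circ\beta))^l\rangle|\leqslant5^{-l}\|g\|_2^2 .
\]
The terms with negative $l$ are the conjugates of these. By~\eqref{eq:poisson}, inequality~\eqref{eq:sampling} holds with $\alpha=\frac12$, and Lemma~\ref{lem:suff} gives $\gamma=\sqrt2\,e^{1/3}<2$.

\subsection{Proof of Theorem~\ref{thm:sharp}}
In both statements $\tau\leqslant1/\kappa$ and $n\geqslant\kappa\log2$. We take $\kappa$ so large that $\cK_\tau\subset\cK$, with equality if $\cK\subset\bD$. Write $\lambda=\lambda_\tau$ and $s(\theta)\coloneqq\dist(e^{j\theta},\cK_\tau)$. The function $s$ is even, takes values in $[\tau,2]$, and is $1$-Lipschitz as a function of $e^{j\theta}$. In this proof, the constants in $O(\cdot)$ are absolute.

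We need two facts. First, there is $c_0>0$, depending only on $\cK$, with
\begin{equation}\label{eq:reg}
\lambda(\theta)s(\theta)\geqslant c_0\quad\text{for all }\theta .
\end{equation}
If $\cK\subset\bD$, this follows by compactness. If $\cK$ is star-shaped, then $s=s(\theta)\leqslant1$. Let $a\in\cK_\tau$ be nearest to $e^{j\theta}$, and let $a'=(1-s)a\in\cK_\tau$. Then $1-|a'|^2\geqslant s$ and $|e^{j\theta}-a'|\leqslant2s$, so $Q_{a'}(\theta)\geqslant1/(8s)$.

Second, $P_a$ extends to complex arguments by
\[
P_a(w)=\frac{(1-|a|^2)z}{(z-a)(1-\bar az)}=-j\frac{\mathrm{d}}{\mathrm{d}w}\log b_a(z),\quad z=e^{jw}.
\]
Comparing factor by factor shows that, for real $\theta$ and $0<\eta\leqslant1/10$,
\begin{equation}\label{eq:slow}
P_a(w)=(1+O(\eta))P_a(\theta)\quad\text{if }|w-\theta|\leqslant\eta|e^{j\theta}-a| .
\end{equation}

Below, $\delta>0$ is a small number that depends only on $\varepsilon$. It is fixed before $\kappa$ is chosen.

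\subsubsection{Proof of statement (i)}
We first replace $\lambda$ by an analytic function. Let $a(t)\coloneqq(1-\delta s(t))e^{jt}$ and
\[
\psi(w)\coloneqq\frac1{2\pi}\int_{-\pi}^{\pi}\lambda(t)P_{a(t)}(w)\,\mathrm{d}t .
\]
On the real axis, $\psi$ is positive and even, with mean $\Lambda(\tau)$. For $|t-\theta|\leqslant\sqrt\delta\,s(\theta)$, the ratios $s(t)/s(\theta)$ and $\lambda(t)/\lambda(\theta)$ are $1+O(\sqrt\delta)$, the latter by~\eqref{eq:slow}. The same holds for $P_{a(t)}(\theta)/P_{a(\theta)}(t)$, because
\[
P_{(1-x)e^{jt}}(\theta)=\frac{x(2-x)}{x^2+(1-x)|e^{j\theta}-e^{jt}|^2}.
\]
The kernel $P_{a(\theta)}$ has mass $O(\sqrt\delta)$ outside this range of $t$. Therefore
\begin{equation}\label{eq:psi}
\psi(\theta)\geqslant(1-O(\sqrt\delta))\lambda(\theta).
\end{equation}

Next, $|e^{j\theta}-a(t)|$ is at least $\delta s(t)$ and at least $\frac12|e^{j\theta}-e^{jt}|$. Since $s(\theta)\leqslant s(t)+|e^{j\theta}-e^{jt}|$, it is at least $\delta s(\theta)/2$. By~\eqref{eq:slow}, $\psi$ is analytic near the set
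\[
\Omega\coloneqq\{\theta+jy\mid\theta\in\mathbb{R},\ 0\leqslant y\leqslant\delta^2s(\theta)\},
\]
and $\psi(\theta+jy)=(1+O(\delta))\psi(\theta)$ on $\Omega$.

For large $\kappa$ we have $\varepsilon n\geqslant4$, so there is an even integer $N_0$ with
\[
(1+\varepsilon/2)n\Lambda(\tau)\leqslant N_0-L\leqslant(1+\varepsilon)n\Lambda(\tau).
\]
We use the density $\varphi\coloneqq L+(N_0-L)\psi/\Lambda(\tau)$, whose mean is $N_0$.

Let $\mathbf a$ be a symmetric list of at most $n$ points in $\cK_\tau$. Symmetry gives $\sum_iP_{a_i}=\sum_iQ_{a_i}\leqslant n\lambda$. Consider a point $w=\theta+jy$ with $y=\delta^2s(\theta)$. Integrating $\varphi$ and $L+\sum_iP_{a_i}$ from $\theta$ to $w$, and using~\eqref{eq:slow} and~\eqref{eq:psi}, we obtain for small $\delta$
\begin{align*}
\Im\Phi(w)&\geqslant Ly+(1+\varepsilon/3)\,n\lambda(\theta)y,\\
-\log|\cB(e^{jw})|&\leqslant Ly+(1+\varepsilon/6)\,n\lambda(\theta)y .
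\end{align*}
By~\eqref{eq:reg}, with $c_1\coloneqq\varepsilon c_0\delta^2/6$,
\begin{equation}\label{eq:decay}
|e^{jl\Phi(w)}/\cB(e^{jw})|\leqslant e^{-c_1ln},\qquad l\geqslant1 .
\end{equation}

Let $g=p/d\in\cM_{\mathbf a}$ and $\tilde g(z)\coloneqq z^{L+\nu-1}\overline{p(1/\bar z)}/d(z)$. Then $\|\tilde g\|_2=\|g\|_2$, and $|g|^2=zg\tilde g/\cB$ on $\bT$. The right-hand side is analytic for $z=e^{jw}$, $w\in\Omega$. On the upper boundary of $\Omega$, the Cauchy--Schwarz inequality for Taylor series gives
\[
|zg(z)\tilde g(z)|\leqslant\frac{\|g\|_2^2}{1-|z|^2}\leqslant\frac{\|g\|_2^2}{\delta^2\tau}.
\]
We move the integral $\langle|g|^2e^{jl\Phi}\rangle$ to this boundary. The integrand is periodic, and one period of the boundary has length at most $4\pi$. By~\eqref{eq:decay}, the terms with $l\neq0$ in~\eqref{eq:poisson} for $F=|g|^2$ contribute at most $\eta\|g\|_2^2$ in modulus, where
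\[
\eta\coloneqq\frac{4}{\delta^2\tau(e^{c_1n}-1)} .
\]
This applies in particular to $g=1$, which controls the normalization of the weights. So, if $\eta<1$, then~\eqref{eq:sampling} holds with $\alpha=(1-\eta)/(1+\eta)$.

Finally, $1/\tau=\kappa nT\leqslant2T^3$ and $e^{c_1n}\geqslant T^{c_1\kappa}$. As $T\geqslant2$, it follows that $\eta\to0$ as $\kappa\to\infty$, uniformly in $n$ and $L$. The constant $\alpha^{-1/2}e^{1/\kappa}$ from Lemma~\ref{lem:suff} is therefore at most $1+\varepsilon$ for large $\kappa$.

\subsubsection{Proof of statement (ii)}
We start with a supply of polynomials that are concentrated on an arc.

\begin{lemma}\label{lem:conc}
Let $\mathcal{I}\subset\bT$ be an arc of length $2\pi\alpha$, let $k,q\geqslant1$ be integers, and let $\delta\in(0,1)$. There is a space of complex polynomials of degree less than $k$, of dimension at least $(1-\delta)\alpha k-4q/\delta$, whose elements satisfy $|p|\leqslant k^{3/2}e^{-q}\|p\|_2$ on $\bT\setminus\mathcal{I}$.
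\end{lemma}
\begin{IEEEproof}
Let $D_m(z)=(1+z+\dots+z^{m-1})/m$, so that $|D_m(e^{j\theta})|\leqslant\min\{1,\pi/(m|\theta|)\}$ for $|\theta|\leqslant\pi$. Take $m=\lfloor\delta k/q\rfloor+1$ and $k'=k-(m-1)q\geqslant(1-\delta)k$. For each $k'$-th root of unity $\omega$ at angular distance at least $e\pi/m$ from $\bT\setminus\mathcal{I}$, let
\[
p_\omega(z)\coloneqq D_{k'}(z/\omega)D_m(z/\omega)^q .
\]
There are at least $k'(\alpha-e/m)-1\geqslant(1-\delta)\alpha k-4q/\delta$ such roots. Each $p_\omega$ has degree $k-1$, equals one at $\omega$, vanishes at the other $k'$-th roots of unity, and has modulus at most $e^{-q}$ outside $\mathcal{I}$. The $p_\omega$ are thus independent, and each $p$ in their span equals $\sum_\omega p(\omega)p_\omega$. The claim follows from $|p(\omega)|\leqslant\sqrt k\,\|p\|_2$.
\end{IEEEproof}

Partition $\bT$ into half-open arcs $\mathcal{I}$ with $\delta\leqslant\int_{\mathcal I}\mathrm{d}\theta/s(\theta)\leqslant2\delta$. On such an arc, $\log s$ varies by at most $2\delta$, so its length is $O(\delta)s(\theta)$ for every $\theta\in\mathcal{I}$. By~\eqref{eq:reg},
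\begin{equation}\label{eq:mass}
\int_{\mathcal I}\lambda\,\mathrm{d}\theta\geqslant c_0\delta .
\end{equation}
Let $U$ be $\gamma$-exciting. We prove that each arc satisfies
\begin{equation}\label{eq:local}
\sum_{z\in\cZ\cap\mathcal{I}}\rank U(z)\geqslant(1-\varepsilon)\frac{n_u}{2\pi}\int_{\mathcal I}(L+n\lambda)\,\mathrm{d}\theta .
\end{equation}
Summing over the arcs then gives (ii). Suppose that~\eqref{eq:local} fails for some $\mathcal{I}$.

\emph{Step 1: A large function that the data hardly see.}
Choose $a\in\cK_\tau$ with $Q_a=\lambda$ at some point of $\mathcal{I}$. By~\eqref{eq:slow}, $Q_a\geqslant(1-O(\delta))\lambda$ on $\mathcal{I}$. Let $k=\lfloor n/2\rfloor$, and let $\mathbf a$ consist of $k$ copies of $a$ and $k$ copies of $\bar a$. By the orthonormality of the Takenaka--Malmquist basis~\cite{Heuberger}, the elements of $\cM_{\mathbf a}$ are the functions
\[
p_0+z^L\frac{\sqrt{1-|a|^2}}{1-\bar az}\,(p_1\circ b_a)+z^Lb_a^k\frac{\sqrt{1-|a|^2}}{1-az}\,(p_2\circ b_{\bar a}),
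\]
with $\deg p_0<L$ and $\deg p_1,\deg p_2<k$, and the squared norm of this function is $\sum_i\|p_i\|_2^2$.

Put $q\coloneqq\lceil c_0\delta^3n\rceil$. We apply Lemma~\ref{lem:conc} to $p_0$, $p_1$ and $p_2$, with the arcs $\mathcal{I}$, $b_a(\mathcal{I})$ and $b_{\bar a}(\mathcal{I})$. The last two have lengths $\int_{\mathcal I}P_a\,\mathrm{d}\theta$ and $\int_{\mathcal I}P_{\bar a}\,\mathrm{d}\theta$. This yields a subspace $\mathcal{V}\subset\cM_{\mathbf a}$ with
\begin{align*}
\dim\mathcal{V}&\geqslant\frac{1-\delta}{2\pi}\int_{\mathcal I}(L+2kQ_a)\,\mathrm{d}\theta-\frac{12q}{\delta}\\
&\geqslant\frac{1-O(\delta)}{2\pi}\int_{\mathcal I}(L+n\lambda)\,\mathrm{d}\theta .
\end{align*}
The second inequality uses~\eqref{eq:mass} and the bounds $2k\geqslant(1-\delta)n$ and $q\leqslant2c_0\delta^3n$, which hold for large $\kappa$. We fix $\delta$ so that the last $O(\delta)$ is at most $\varepsilon$. Since $P_a\leqslant2/\tau\leqslant2T^2$, every $g\in\mathcal{V}$ satisfies
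\[
|g|\leqslant5T^{5/2}e^{-q}\|g\|_2\leqslant e^{-q/2}\|g\|_2\quad\text{on }\bT\setminus\mathcal{I}
\]
for large $\kappa$, because $q\geqslant c_0\delta^3\kappa\log T$.

The equations $h(\bar z)U(z)=0$, $\bar z\in\cZ\cap\mathcal{I}$, impose fewer than $n_u\dim\mathcal{V}$ linear conditions on a row $h$ with entries in $\mathcal{V}$, since~\eqref{eq:local} fails. Take a solution with $\|h\|_2=e^{q/2}$. Then $\|h\|\leqslant1$ outside $\mathcal{I}$, and so
\begin{equation}\label{eq:h}
\|h(\bar z)U(z)\|\leqslant\|U(z)\|_F\quad\text{for all }z\in\cZ .
\end{equation}

\emph{Step 2: A minimum-phase factor.}
The function $h$ need not violate~\eqref{eq:key}, because its energy may lie beyond the first $T$ coefficients. We use the matrix Fej\'er--Riesz theorem~\cite{Rosenblum}: a matrix trigonometric polynomial of degree at most $m$ that is positive definite on $\bT$ equals $Z^\hop Z$ there, for a matrix polynomial $Z$ of degree at most $m$ that is invertible on $\overline{\bD}$. Apply this to $|d|^2(I+h^\hop h)$, which has degree less than $L+2k$, and set $F\coloneqq Z/d$. The entries of $F$ lie in $\cM_{\mathbf a}$, and
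\[
F^\hop F=I+h^\hop h\quad\text{on }\bT .
\]
By the maximum principle, $\|F^{-1}\|\leqslant1$ on $\overline{\bD}$.

Lemma~\ref{lem:nec}, applied to the rows of $F$, together with~\eqref{eq:h} and~\eqref{eq:power}, gives
\[
\sum_{t<T}\|F_t\|_F^2\leqslant\gamma^2\sum_{z\in\cZ}\|F(\bar z)U(z)\|_F^2\leqslant2n_u\gamma^2 .
\]
Hence the Taylor polynomial $\hat F\coloneqq\sum_{t<T}F_tz^t$ satisfies $\|\hat F\|\leqslant R\coloneqq\gamma\sqrt{2n_uT}$ on $\overline{\bD}$. The function $F^{-1}\hat F-I$ is bounded by $1+R\leqslant2R$ and vanishes to order at least $T$ at zero. Put $\ell\coloneqq\log(4R)$. By the Schwarz lemma, $\|F^{-1}\hat F-I\|\leqslant\frac12$ for $|z|\leqslant e^{-\ell/T}$. In that disc, $F=\hat F(F^{-1}\hat F)^{-1}$ has norm at most $2R$. The function $\chi\coloneqq\log|\det F|$ is harmonic and nonnegative on $\overline{\bD}$, and we have shown that
\begin{equation}\label{eq:small}
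\chi(z)\leqslant n_u\ell\quad\text{for }|z|\leqslant e^{-\ell/T}.
\end{equation}

\emph{Step 3: The contradiction.}
On $\bT$ we have $|\det F|^2=1+\|h\|^2$, so $\chi(z_0)\geqslant q/2$ for some $z_0\in\bT$. The function $d\det F$ is analytic and zero-free on $\overline{\bD}$. On $\bT$, it has the same modulus as the scalar Fej\'er--Riesz factor of $|d|^2(1+\|h\|^2)$, and hence it is a constant multiple of that factor. Thus $d\det F$ is a constant times a product of fewer than $T$ factors $1-v_iz$ with $|v_i|\leqslant1$.

We apply~\eqref{eq:radial} to these factors. For the factors of $d$, we use $|1-a_ie^{-t}z_0|\leqslant(1+t/\tau)|1-a_iz_0|$. This gives
\[
\chi(e^{-t}z_0)\geqslant q/2-t(T+n/\tau)\geqslant q/4
\]
for $0\leqslant t\leqslant t_1\coloneqq q/(4(T+n/\tau))$.

Let $t_2\coloneqq\ell/T$. If $t_2\leqslant t_1$, then~\eqref{eq:small} gives $q\leqslant4n_u\ell$. Otherwise, we use that $\chi(\rho z_0)(1-\rho)/(1+\rho)$ is nonincreasing in $\rho$. This holds for each Poisson kernel, and hence for the nonnegative harmonic function $\chi$. By the concavity of $\tanh$,
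\[
n_u\ell\geqslant\chi(e^{-t_2}z_0)\geqslant\frac{\tanh(t_1/2)}{\tanh(t_2/2)}\cdot\frac q4\geqslant\frac{t_1q}{4t_2}.
\]
In both cases,
\[
q^2\leqslant16n_u^2\ell^2\big(1+n/(\tau T)\big).
\]
Now $\ell\leqslant c_2\log(\gamma T)$, with $c_2$ depending only on $n_u$. The choice of $\tau$ and the hypothesis $n\geqslant\kappa\log(\gamma T)$ give $q^2\leqslant32n_u^2c_2^2n^2/\kappa$. For large $\kappa$, this contradicts $q\geqslant c_0\delta^3n$. Hence~\eqref{eq:local} holds.

\subsection{Proof of Proposition~\ref{prop:unstable}}
Controllability gives $W\succ0$, and $A_uWA_u^\top=W+B_uB_u^\top$. By the matrix inversion lemma, $\Pi=A^\top\Pi A-K^\top SK$, and $A+BK$ is block triangular with diagonal blocks $A_s$ and $W(A_u^{-1})^\top W^{-1}$. The pair $(A+BK,BS^{-1/2})$ is therefore covered by Definition~\ref{def:exc}. Its input is $v=S^{1/2}(u-Kx)$, and completing the square gives
\begin{equation}\label{eq:energy}
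\|v\|^2=\|u\|^2+(Ax+Bu)^\hop\Pi(Ax+Bu)-x^\hop\Pi x
\end{equation}
for all complex $x$ and $u$. In steady state, $Ax+Bu=zx$ with $|z|=1$, so $\|v\|=\|u\|$. The spectrum of $v$ at $z$ is thus $\sqrt{\mu_z}$ times a unitary matrix. These unitary factors do not change the Gram matrix of the data, so~\eqref{eq:gram} holds for the new pair and the spectrum of $v$. The map $(x_0,u)\mapsto(x_0,v)$ is a linear bijection on length-$L$ trajectories. The claim follows by arguing as in Proposition~\ref{prop:basic}(i) and summing~\eqref{eq:energy} along the trajectory.

\subsection{Proofs of Corollaries~\ref{cor:compact}--\ref{cor:noise}}
Suppose first that $L\leqslant n^2$. For fixed $\gamma>1$ and any small $\varepsilon<\gamma-1$, both parts of Theorem~\ref{thm:sharp} apply when $n$ is large. If $\cK\subset\bD$, then $\Lambda(\tau)=\Lambda$ in both parts, which gives the formula in Corollary~\ref{cor:compact}. Its last assertion follows from part (ii), applied with $\varepsilon/2$ and $\gamma=e^{n/\kappa}/T$.

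For $\cK=\cK^\zeta$, we compute $\Lambda(\tau)$, with constants that may depend on $\zeta$. Write $a=e^\sigma\in\bD$, where $\sigma=-te^{j\phi}$, $t>0$ and $\cos\phi\geqslant\zeta$. If $t\geqslant1$ or $1\leqslant|\theta|\leqslant\pi$, then $Q_a(\theta)=O(1)$, and also $Q_0=1$. In the remaining cases,
\[
P_a(\theta)=\Re\coth\frac{j\theta-\sigma}{2}=\Re\frac{2}{j\theta-\sigma}+O(1).
\]
For $\theta\neq0$, with $v=t/|\theta|+|\theta|/t\geqslant2$, this gives
\[
Q_a(\theta)=\frac{1}{|\theta|}\cdot\frac{2v\cos\phi}{v^2-4\sin^2\phi}+O(1).
\]
The main term decreases in $v$ and equals $1/(|\theta|\cos\phi)$ at $v=2$. Its maximum is $1/(\zeta|\theta|)$, attained at $t=|\theta|$ and $\cos\phi=\zeta$. The maximizing point lies in $\cK_\tau$ if $|\theta|\geqslant2\tau/\zeta$. For smaller $|\theta|$ we use $\lambda_\tau\leqslant2/\tau$. Integration gives
\[
\Lambda(\tau)=\frac{1}{\pi\zeta}\log\frac1\tau+O(1).
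\]
For both values of $\tau$ in Theorem~\ref{thm:sharp},
\[
\log(1/\tau)=2\log n+\log(1+L/n)+O(\log\log n).
\]
Since $n\log(1+L/n)=o(L+n\log n)$ uniformly in $L$, the formula in Corollary~\ref{cor:damping} follows.

For the equidistant grid, take $\varepsilon=\frac12$ in part (ii), and consider the arc of the partition that contains $\theta=0$. Its length is $O(\tau)$, because $s(0)=\tau$. By~\eqref{eq:mass} and~\eqref{eq:local}, it contains at least a constant multiple of $n$ points of $\cZ$. Hence $M$ is at least a constant multiple of $n/\tau$, as claimed.

Now let $L>n^2$. Both formulas then assert that $N_\gamma=(1+o(1))n_uL$. The bound $N_\gamma\geqslant n_uL$ follows from the rank of $\Psi_L(U)$. For the upper bound, apply the case already proved with $n'=\lceil\sqrt L\rceil\geqslant n$ in place of $n$. A spectrum that is $\gamma$-exciting for $(\cK,n',L)$ is also $\gamma$-exciting for $(\cK,n,L)$, and $n'\log n'=o(L)$.

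For Corollary~\ref{cor:noise}, take $G$ from Proposition~\ref{prop:basic}(i). The output error at time $t$ is $\sum_z\sqrt{\mu_z}\,z^t\Delta(z)G_z$. By~\eqref{eq:exact}, the matrix with entries $\sqrt{\mu_z}\,z^t$, $0\leqslant t<L$, $z\in\cZ$, has orthonormal rows. The norm of the error is therefore at most $\delta\|G\|\leqslant2\delta\sqrt{\mathcal{J}}$.

\end{document}
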